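# Finding Borda and Copeland Winners in Combinatorial Bandits with a Finite Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandits with subset-dependent feedback, finding a generalized Borda or Copeland winner among $n$ arms with query sets of size at most $k$ is known to take $\Omega(n^{k-1})$ queries for fixed $k$. We ask whether this remains true when the arms race on a benchmark of $M$ problem instances and only the finisher is observed. We give a deterministic algorithm that recovers all limiting winning frequencies from at most $n^2M^2$ query sets, for every $k\ge3$. For fixed $k$ and $M\ge n$ it uses $O(\min\{n^k,\,nM^{2+1/r}\})$ sets, where $r=\lfloor (k-1)/2\rfloor$. Up to logarithmic factors, this is optimal for even $k$, even among randomized learners, and within a factor $\sqrt n$ of optimal for odd $k$. For both parities, exhaustive search becomes necessary at benchmark size $n^r$, again up to logarithmic factors.

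## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among alternatives, called arms, and receives feedback on its choices. In pure exploration with a fixed budget, it must name the best arm after a given number of pulls. The feedback is usually taken to be stochastic. For algorithm selection it is often more realistic to assume only that some statistic of the feedback converges (Jamieson and Talwalkar, 2016).

Many applications allow several arms to be pulled together. The feedback for an arm may then depend on its companions, and there is more than one sensible meaning of "best" (Bengs et al., 2021). Brandt et al. (2022) introduced a non-stochastic model for this situation and considered three meanings. A generalized Condorcet winner can be found with about $n/k$ query sets, but it need not exist. Generalized Borda and Copeland winners always exist, but for them Brandt et al. prove a lower bound of $\Omega\big(\binom{n-1}{k-1}\big)$. They conclude that RoundRobin, which pulls all $\binom nk$ sets, is nearly optimal.

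Their lower bound lets the limits on different query sets be unrelated. In their main experiment the limits are related: a pull starts several solvers on a problem instance from a finite benchmark and reports which one finishes first. Each instance ranks the solvers, so $M$ rankings generate all the limits. This raises the question that we study: *how large must a benchmark be before Borda and Copeland winners are hard to find?*

**Our contribution.** We formalize races on a benchmark (Section 2) and prove a lower bound that depends on $M$ (Section 3). Its main ingredient is a table of winning frequencies with many small realizations, which lets us change a single query set without changing any other. We then give an algorithm that detects linear dependencies among the unobserved race results and uses them to skip queries (Section 4). For even $k$ and $M\ge n$ the two bounds match up to logarithmic factors.

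One consequence is that the difficulty eventually *falls* as $k$ grows. For $M=n$, the required number of sets is $\tilde\Theta(n^4)$ for $k=4$, $\tilde\Theta(n^{7/2})$ for $k=6$ and $\tilde\Theta(n^{10/3})$ for $k=8$. The results carry over to stochastic feedback (Section 5). All proofs are in the appendix.

**Related Work.** A distribution over rankings is a random utility model. Chierichetti et al. (2018) learn such a model with support size $M$ from $O(nM)$ queries for winning probabilities, and Susan et al. (2022) study active learning from noisy choices. These algorithms may query arbitrarily large sets. Small sets allow approximate prediction of large ones (Chierichetti et al., 2018, 2024), but a fixed approximation error does not determine the winners considered here.

In social choice, Halpern et al. (2024) query the distribution of rankings on small sets of candidates. They show that a scoring rule requiring sets of size $t$ takes $\Theta(n^t)$ queries, with no bound on the number of voters. The parity swap in our Lemma B.2(i) and Proposition 3.2 is the one in their Lemma 1. To our knowledge, the dependence on the number of rankings had not been determined for query sets of bounded size.

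Our algorithm borrows two ideas. Reading linear relations from a moment matrix is standard in truncated moment problems (Curto and Fialkow, 1996), and discarding monomials along a term order goes back to Möller and Buchberger (1982). What we add is the order of the queries and the count of how many are needed. The exponent $\lfloor(k-1)/2\rfloor$ also appears in lower bounds for min-wise independent permutations (Itoh et al., 2003).

## 2 Problem Formulation

The arms are $[n]=\{1,\dots,n\}$, and $3\le k<n$. Let $\mathcal Q_{\le k}$ contain the sets of between $2$ and $k$ arms. A *benchmark* is a multiset of $m\le M$ rankings of $[n]$. The *tally* $N_{i|Q}$ is the number of these rankings in which $i$ is first among $Q$. The family $N=(N_{i|Q})_{Q\in\mathcal Q_{\le k},\,i\in Q}$ is the *table* of the benchmark.

For each $Q$ and $t$, an oblivious adversary selects a ranking from the benchmark. The $t$-th pull of $Q$ reveals only the first arm of $Q$ in that ranking. Let $s_{i|Q}(t)$ be the fraction of the first $t$ pulls of $Q$ that $i$ wins. We assume

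$$|s_{i|Q}(t)-N_{i|Q}/m|\le\gamma(t)\qquad\text{for all }Q,\ i\in Q,\ t\in\mathbb N,$$

where $\gamma$ is non-increasing and tends to zero. The class of these instances is denoted by $\mathfrak R(M,\gamma)$. It is a special case of the winner-feedback model of Brandt et al., with limits $S_{i|Q}=N_{i|Q}/m$.

**Examples.** In algorithm selection, each ranking orders the solvers by their runtime on one problem instance. In a poll, the rankings belong to a fixed panel that votes by secret ballot. As in the model of Brandt et al., the learner neither chooses nor sees which ranking is used. If it could choose, it could sort every ranking with $O(Mn\log n)$ pulls.

**Goal.** The learner knows $n$, $k$, $M$ and $m$, and must return a best arm after at most $B$ pulls.

**Best arm.** A *generalized Borda winner* (GBW) maximizes the sum of $N_{i|Q}$ over the $k$-sets $Q\ni i$. A *generalized Copeland winner* (GCopeW) maximizes the number of $k$-sets $Q\ni i$ that it *wins*, meaning that $N_{i|Q}=\max_{j\in Q}N_{j|Q}$.

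**Problem characteristics.** Throughout, we write

$$r=\lfloor (k-1)/2\rfloor,\qquad \gamma^{-1}(\varepsilon)=\min\{t\in\mathbb N:\gamma(t)\le\varepsilon\}.$$

Relative frequencies cannot in general converge faster than $1/t$. For lower bounds we therefore assume that $\gamma$ is *regular*: $t\gamma(t)$ is non-decreasing and $\gamma(1)\ge4$. Examples are $\gamma(t)=at^{-\beta}$ with $a\ge4$ and $0<\beta\le1$. Asymptotic notation refers to fixed $k$ and $n\to\infty$, and a tilde hides powers of $\log n$.

## 3 Lower Bounds

Define

$$\underline K=n\cdot\min\Big\{n,\ \frac{M^{1/r}}{\log_2 n}\Big\}^{k-1}.$$

**Theorem 3.1.** *For every $k\ge3$ there are constants $A_k,c_k>0$ with the following property. Let $n\ge8k$, let $M\ge A_k(\log_2n)^r$, and let $\gamma$ be regular. If a possibly randomized learner with budget $B$ returns a GBW with probability at least $2/3$ on every instance in $\mathfrak R(M,\gamma)$, then*

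$$B\ \ge\ c_k\,\underline K\;\gamma^{-1}(8/M).$$

*The same holds for a GCopeW.*

A learner is *non-adaptive* if, like RoundRobin, it fixes its family of query sets before receiving feedback. Such a learner gains at most a constant factor in the number of sets from a small benchmark.

**Proposition 3.2.** *Let $M\ge2^{k+1}$ and let $\gamma$ be regular. A non-adaptive learner that returns a GBW with probability at least $2/3$ on every instance in $\mathfrak R(M,\gamma)$ uses at least $\frac13\binom nk$ sets in expectation. The same holds for a GCopeW.*

Both statements are proved in Appendix B.

## 4 Algorithms

We recover the whole table. This gives all GBWs and GCopeWs, and it also decides whether a generalized Condorcet winner exists.

### 4.1 Querying or Inferring

Fix an arm $a$ and relabel the other arms as $1,\dots,n-1$. For $T\subseteq[n-1]$, let $x_T\in\{0,1\}^m$ indicate the rankings in which $a$ is ahead of every arm of $T$. Let $y(T)$ be the number of these rankings. Then $y(\emptyset)=m$, and $y(T)=N_{a|T\cup\{a\}}$ for $1\le|T|\le k-1$. The learner never sees the vectors $x_T$, but it can measure inner products, because

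$$\langle x_R,x_{R'}\rangle=y(R\cup R').\tag{1}$$

Write $R\prec R'$ if $\omega(R)<\omega(R')$, where $\omega(R)=\sum_{i\in R}(2^n+2^i)$. This total order puts smaller sets first. Among sets of equal size, a set with a smaller maximum comes first. Call $R\subseteq[j]$ *$j$-dependent* if there are real coefficients with

$$x_R=\sum_{R'\subseteq[j],\ R'\prec R}c_{R'}\,x_{R'},\tag{2}$$

and *$j$-free* otherwise. If (2) holds and $R\subseteq T$, taking the inner product with $x_{T\setminus R}$ gives

$$y(T)=\sum_{R'}c_{R'}\;y\big(R'\cup(T\setminus R)\big).\tag{3}$$

One dependency therefore saves the queries for all supersets of $R$. The algorithm adds the arms one at a time and checks for two kinds of dependency before each query.

> **Algorithm 1: QueryOrInfer**
>
> For each arm $a$, and for $j=1,\dots,n-1$, go through the sets $T\subseteq[j]$ with $j\in T$ and $|T|\le k-1$ in the order $\prec$:
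>
> 1. If $T\setminus\{j\}$ contains a $(j-1)$-dependent set of size at most $r$, compute $y(T)$ by (3).
> 2. Otherwise, if $T$ contains a $j$-dependent set of size at most $\lfloor(|T|-1)/2\rfloor$, compute $y(T)$ by (3).
> 3. Otherwise, *query* $Q=T\cup\{a\}$. Pull $Q$ until it has been pulled $t=\lfloor B/K\rfloor$ times in total, and let $y(T)$ be the integer nearest to $m\,s_{a|Q}(t)$.
>
> Return the winners of the resulting table.

The number $K$ is defined below. If more than $K$ distinct sets are requested, or the rounded values are inconsistent, the algorithm returns an arbitrary arm. Lemma C.1 shows that steps 1 and 2 use only values that are already known. The algorithm does not need to know $\gamma$, and its computations take polynomial time for fixed $k$.

### 4.2 Theoretical Guarantees

Let

$$K=\min\Big\{\,n^2M+r\,nM^{2+1/r},\quad n^2M^{(k-2)/r},\quad|\mathcal Q_{\le k}|\,\Big\}.$$

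Since $k-2\le2r$, we have $K\le n^2M^2$ for all $n$, $k$ and $M$.

**Theorem 4.1.** *Let $B\ge K\gamma^{-1}(1/(3M))$. On every instance in $\mathfrak R(M,\gamma)$, Algorithm 1 queries at most $K$ distinct sets and recovers the table exactly.*

For $M\ge n$ we have $K\le(r+1)nM^{2+1/r}$. Moreover, $(k-1)/r$ equals $2+1/r$ for even $k$ and $2$ for odd $k$. Substituting this into Theorems 3.1 and 4.1 gives the following.

**Corollary 4.2.** *Fix $k\ge3$ and $\gamma(t)=at^{-\beta}$ with $a\ge4$ and $0<\beta\le1$. Let $B^*$ be the least budget with which a GBW can be found with probability at least $2/3$ on every instance in $\mathfrak R(M,\gamma)$. Then $B^*/M^{1/\beta}$ obeys the bounds in Table 1. The same holds for a GCopeW.*

*Table 1: Necessary and sufficient budget, in units of $M^{1/\beta}$.*

| Range | Necessary | Sufficient |
|---|---|---|
| $k$ even, $n\le M\le n^r$ | $\tilde\Omega(nM^{2+1/r})$ | $O(nM^{2+1/r})$ |
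| $k$ odd, $n\le M\le n^r$ | $\tilde\Omega(nM^2)$ | $O\big(nM^2\min\{M^{1/r},\,nM^{-1/r}\}\big)$ |
| $M=o(n^r)$ | – | $o(n^k)$ |
| $M\ge(n\log_2n)^r$ | $\Omega(n^k)$ | $O(n^k)$ |

The minimum in the second row is at most $\sqrt n$. The last two rows answer the opening question: up to logarithmic factors, exhaustive search becomes necessary at $M=n^{\lfloor(k-1)/2\rfloor}$.

## 5 Applications to Stochastic Settings

Suppose now that every pull uses an independent, uniformly random ranking from the benchmark.

**Corollary 5.1.** *Let $0<\delta\le1/16$.*

*(i) If $B\ge K\lceil2M^2\ln(2kK/\delta)\rceil$, then Algorithm 1 recovers the table with probability at least $1-\delta$.*

*(ii) Let $n$ and $M$ be as in Theorem 3.1. A learner that returns a GBW with probability at least $1-\delta$ on every benchmark of size at most $M$ needs $B=\Omega(\underline K\,M^2\ln(1/\delta))$. The same holds for a GCopeW.*

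For even $k$ and $n\le M\le n^r$, the minimax sample complexity is therefore $\tilde\Theta(nM^{4+1/r}\ln(1/\delta))$.

## 6 Future Work

We have not closed the gap for odd $k$, and we do not determine the complexity for benchmarks much smaller than $n$. The logarithms in Theorem 3.1 come from the symmetrization that ties the arms' scores, and they may be removable. Our results concern exact winners in the worst case, so bounds that also exploit a gap between the top scores would be useful. Finally, the guarantees are aimed at large $n$, and we have not tested whether the algorithm saves queries on real solver data.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $n$, $k$, $r$ | number of arms, maximal query size, $\lfloor(k-1)/2\rfloor$ |
| $m$, $M$ | size of the benchmark and its upper bound |
| $N$, $e(\pi)$ | table of a benchmark, table of the single ranking $\pi$ |
| $\underline K$, $K$ | set counts in the lower and upper bounds |
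| $x_T$, $y(T)$ | indicator and number of the rankings with $a$ ahead of all of $T$ |
| $h$, $2b$, $D$ | number of strong arms, block size and sample space size in Appendix B |

## B Proofs for Section 3

We use two published facts.

**(F1)** (Alon et al., 1986.) For all $L,r\ge1$ there is a multiset $\mathcal D_L$ of at most $2(2L)^r$ vectors in $\{0,1\}^L$ whose uniformly random element is uniform on every set of at most $2r+1$ coordinates. Note that $2r+1\ge k-1$.

**(F2)** (Tijdeman, 1980.) For every probability vector $(q_i)$ on a finite set there is an infinite sequence such that, for all $i$ and $t$, the number of occurrences of $i$ among its first $t$ terms differs from $tq_i$ by less than $1$.

### B.1 A family of rankings

Let $n\ge8k$. Choose $h=2^\ell$ with $n/4<h\le n/2$, and let $b\le n/(4k)$ be a power of two. We divide the arms into three kinds.

- There are $h$ *strong* arms, identified with $\{0,1\}^\ell$. The last $\log_2(2b)$ coordinates of a strong arm are its *suffix*, and the first coordinate of the suffix is its *side*. Strong arms that agree outside the suffix form a *block* of size $2b$.
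- There are $(k-1)b$ *weak* arms, divided into classes $C_0,\dots,C_{k-2}$ of size $b$.
- The remaining arms are *idle*.

Put $L=(k+1)b$. A vector $z\in\{0,1\}^L$ assigns one bit to each weak arm and one bit to each of the $2b$ suffixes. For a strong arm $u$, let $z_u$ be the bit of its suffix.

For $\alpha\in\{0,1\}^\ell$, *list* the weak arms in a fixed order, followed by the strong arms in the lexicographic order of $u\oplus\alpha$. Each block is an interval of this list. The *folded ranking* $\pi_{\alpha,z}$ consists, from first to last, of

1. the weak arms with bit $1$, in list order;
2. the blocks in list order, where each block has its arms with bit $1$ in list order, followed by its arms with bit $0$ in reverse list order;
3. the weak arms with bit $0$, in reverse list order;
4. the idle arms, in a fixed order.

The order of two arms obeys a simple rule. Suppose that $i$ is listed before $j$. If both are strong and lie in different blocks, then $i$ is ahead. In all other cases, $i$ is ahead if and only if $z_i=1$.

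Let $z^\circ$ be $0$ on the weak arms and $1$ on the suffixes, so that $\pi_{\alpha,z^\circ}$ ranks all strong arms first. With $\alpha$ and $z$ independent and uniform, define

$$D=|\mathcal D_\ell|\,|\mathcal D_L|\le4(4\ell L)^r,\qquad F=D\cdot\mathbb E\,e(\pi_{\alpha,z}),\qquad P=D\cdot\mathbb E\,e(\pi_{\alpha,z^\circ}).$$

**Lemma B.1.** *(i) Every folded ranking belongs to some benchmark of size $D$ with table $F$. Also, $P$ is the table of a benchmark of size $D$.*

*(ii) For every $w\in\{0,1\}^\ell$, both $F$ and $P$ are invariant under the relabelling $u\mapsto u\oplus w$ of the strong arms.*

*Proof.* (i) Fix $Q\in\mathcal Q_{\le k}$. The list order on $Q$ depends only on the coordinates of $\alpha$ at which two strong arms of $Q$ first differ. There are at most $k-1$ such coordinates, because a binary tree with at most $k$ leaves has at most $k-1$ branching nodes. Given the list order, the rule above determines the ranking of $Q$ from the bits of its listed arms other than the last. These are at most $k-1$ bits of $z$.

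By (F1), the ranking of $Q$ therefore keeps its distribution if $(\alpha,z)$ is drawn uniformly from $(\mathcal D_\ell\oplus\alpha_0)\times(\mathcal D_L\oplus z_0)$, for any shifts $\alpha_0$ and $z_0$. Each such product gives a benchmark with table $F$, and the shifts can be chosen so that it contains any prescribed pair $(\alpha,z)$. For $P$, take $|\mathcal D_L|$ copies of $\pi_{\alpha,z^\circ}$ for each $\alpha\in\mathcal D_\ell$.

(ii) The relabelling replaces $\alpha$ by $\alpha\oplus w$ and permutes the suffix bits of $z$. This preserves both distributions. ∎

### B.2 Changing one query set

A *critical set* is a set $Q=\{u,v,c_1,\dots,c_{k-2}\}$ in which

- $u$ and $v$ are strong arms on different sides of the same block,
- $c_1\in C_0\cup C_1$, and
- $c_l\in C_l$ for $2\le l\le k-2$.

If $c_1\in C_\sigma$, the strong arm on side $\sigma$ is the *challenger* of $Q$ and the other is the *incumbent*. There are $hb^{k-1}$ critical sets. Each strong arm is the challenger in $b^{k-1}$ of them and the incumbent in $b^{k-1}$ others.

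Let $\Lambda_Q$ be the array with entry $+1$ for the challenger in $Q$, entry $-1$ for the incumbent in $Q$, and all other entries zero. An *exchange* is an array $e(\rho)-e(\pi)$, where $\pi$ is a folded ranking and $\rho$ is any ranking.

**Lemma B.2.** *(i) Each $\Lambda_Q$ is a sum of $2^{k-2}$ exchanges.*

*(ii) The array $-\sum_Q\Lambda_Q$, summed over all critical sets, is a sum of $2^{k-1}$ exchanges.*

*Proof.* (i) Let $u$ be the challenger, $v$ the incumbent and $T=Q\setminus\{u,v\}$. For $J\subseteq T$, let $z^J$ be $1$ exactly on $J$ and on the suffixes of $u$ and $v$. With $\alpha=u$, the folded ranking begins with $J,u,v$. With $\alpha=v$, it begins with $J,v,u$.

Put $\pi_J=\pi_{v,z^J}$ for even $|J|$ and $\pi_J=\pi_{u,z^J}$ for odd $|J|$. Obtain $\rho_J$ from $\pi_J$ by swapping $u$ and $v$. On a query set $Q'$, the exchange $e(\rho_J)-e(\pi_J)$ vanishes unless $u,v\in Q'$ and $Q'\cap J=\emptyset$. In that case its only nonzero entries are $(-1)^{|J|}$ at $u$ and the opposite value at $v$. Now

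$$\sum_{J\subseteq T}(-1)^{|J|}\,\mathbf 1\{Q'\cap J=\emptyset\}=\mathbf 1\{T\subseteq Q'\}.\tag{4}$$

Since $|Q'|\le k$, the exchanges sum to $\Lambda_Q$.

(ii) Fix $\sigma\in\{0,1\}$. Put $T_1=C_\sigma$ and $T_l=C_l$ for $2\le l\le k-2$. For $J\subseteq[k-2]$ and $s\in\{0,1\}$, define a folded ranking $\pi_J^s$ as follows. The vector $z$ is $1$ exactly on all suffixes and on $\bigcup_{l\in J}T_l$. The vector $\alpha$ is $s$ in the side coordinate and $0$ elsewhere. Each term of

$$\sum_{J\subseteq[k-2]}(-1)^{|J|}\big(e(\pi_J^{1-\sigma})-e(\pi_J^{\sigma})\big)$$

is an exchange, since both rankings in it are folded.

On a query set $Q'$, the difference in parentheses is zero if $Q'$ meets $\bigcup_{l\in J}T_l$. Otherwise it equals its value for $J=\emptyset$. As in (4), the sum vanishes unless $Q'$ meets every $T_l$, and then it equals $e(\pi_\emptyset^{1-\sigma})-e(\pi_\emptyset^\sigma)$ on $Q'$.

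These two rankings disagree only on pairs from different sides of one block. So the sum is nonzero only if $Q'$ is critical with $c_1\in C_\sigma$, and there it equals $-\Lambda_{Q'}$. Adding the sums for $\sigma=0$ and $\sigma=1$ proves the claim. ∎

For an integer $p\ge k16^k$ and a critical set $Q$, define

$$\bar N=2^kF+pP,\qquad N^0=\bar N-\sum_{Q'\text{ critical}}\Lambda_{Q'},\qquad N^Q=N^0+2\Lambda_Q.$$

**Lemma B.3.** *(i) $N^0$ and every $N^Q$ are tables of benchmarks of size $m=(2^k+p)D$.*

*(ii) In both $N^0$ and $N^Q$, the two strong arms of $Q$ have tally at least $m/4$ on $Q$.*

*(iii) The challenger of $Q$ is the unique GBW and the unique GCopeW of $N^Q$.*

*Proof.* (i) By Lemma B.2, each of these arrays is $\bar N$ plus at most $2^k$ exchanges. Assign each exchange $e(\rho)-e(\pi)$ to its own copy of $F$. By Lemma B.1(i), we can realize that copy by a benchmark containing $\pi$. Then replace $\pi$ by $\rho$.

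(ii) The relabelling by $w=u\oplus v$ swaps the strong arms $u,v$ of $Q$. Hence they tie on $Q$ in $\bar N$, and each receives $pD/2$ from $pP$. The entries of $N^0$ and $N^Q$ differ from those of $\bar N$ by at most $1$, and $pD/2-1\ge m/4$.

(iii) Passing from $N^0$ to $N^Q$ raises both scores of the challenger and raises no other score. It therefore suffices to show that all strong arms have the maximal Borda score and the maximal Copeland score in $N^0$.

*Copeland scores.* Consider a set containing a strong arm, in either $\bar N$ or $N^0$. Some strong arm has tally at least $pD/k-1>2^kD$, while every weak or idle arm has tally at most $2^kD$. So only strong arms win such a set. In particular, both strong arms of a critical set win it in $\bar N$.

By Lemma B.1(ii), all strong arms win equally many $k$-sets in $\bar N$. In $N^0$, each loses exactly the $b^{k-1}$ sets in which it is the challenger, so they remain tied. A strong arm wins the $\binom{n-h}{k-1}$ sets in which it is the only strong arm. Any other arm wins at most $\binom{n-h-1}{k-1}$ sets.

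*Borda scores.* Each strong arm is challenger and incumbent equally often, so $N^0$ and $\bar N$ have the same Borda scores. By Lemma B.1(ii), the strong arms are tied. Count the contribution of $pP$ on the sets with exactly one strong arm and on the sets with only strong arms. This shows that a strong arm scores at least

$$pD\binom{n-h}{k-1}+\frac{pD}{k}\binom{h-1}{k-1}.$$

Any other arm scores at most

$$pD\binom{n-h-1}{k-1}+2^kD\binom{n-1}{k-1}.$$

From $h>n/4$ and $k\le n/8$ we get $\binom{h-1}{k-1}\ge8^{1-k}\binom{n-1}{k-1}$. Since $p\ge k16^k$, the first expression is the larger. ∎

### B.3 Proof of Theorem 3.1

**Step 1: Parameters.** Put $A_k=4(2^k+k16^k)(4k+4)^r$. Let $b$ be the largest power of two with

$$b\le\min\Big\{\frac n{4k},\ \frac{(M/A_k)^{1/r}}{\log_2n}\Big\}.$$

The assumptions ensure that $b\ge1$. The bound on $D$ gives $(2^k+k16^k)D\le M$, so $p=\lfloor M/D\rfloor-2^k$ is admissible in Lemma B.3. Then $M/2\le m\le M$. Moreover, $hb^{k-1}\ge2c_k\underline K$ for some $c_k>0$ depending only on $k$.

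**Step 2: Feedback.** In the *base instance*, every set has a winner sequence given by (F2) for the frequencies $N^0/m$. Arms with tally zero never occur in it, so the adversary can realize each winner by a ranking of the benchmark.

Let $\tau=\gamma^{-1}(8/M)-1$. Since $\gamma(1)\ge4>8/M$, we have $\tau\ge1$ and $\gamma(\tau)>8/M$.

For a critical set $Q$, the *$Q$-instance* has table $N^Q$. On all sets other than $Q$ it uses the base sequences. On $Q$ it uses the first $\tau$ base winners, followed by a fresh sequence from (F2) for $N^Q/m$. This is realizable because $N^0$ and $N^Q$ have the same support, by Lemma B.3(ii).

The frequencies $N^0/m$ and $N^Q/m$ differ by at most $2/m\le4/M$. In the $Q$-instance we thus have

$$\big|s_{i|Q}(t)-N^Q_{i|Q}/m\big|\ \le\ \frac2t+\frac4M\min\Big\{1,\frac\tau t\Big\}.$$

The first term is at most $\gamma(t)/2$ because $t\gamma(t)\ge4$. The second is at most $\frac12\gamma(\tau)\min\{1,\tau/t\}\le\gamma(t)/2$, because $\gamma(t)$ is non-increasing and $t\gamma(t)$ is non-decreasing. On all other sets the deviation is below $1/t$. So the $Q$-instance belongs to $\mathfrak R(M,\gamma)$.

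**Step 3: Averaging.** Let $\mathbb P_0$ refer to a run on the base instance. Let $n_Q$ be the number of pulls of $Q$, and let $u_Q$ be the challenger of $Q$. With the same internal randomness, the runs on the base instance and on the $Q$-instance coincide unless $n_Q>\tau$. By Lemma B.3(iii),

$$\tfrac23\le\mathbb P_0(n_Q>\tau)+\mathbb P_0(\text{output}=u_Q).$$

Average this over the $hb^{k-1}$ critical sets. Every strong arm is the challenger equally often, so

$$\frac23\le\frac{B}{(\tau+1)hb^{k-1}}+\frac1h.$$

Since $h\ge6$, we obtain $B\ge\frac12hb^{k-1}(\tau+1)\ge c_k\underline K\,\gamma^{-1}(8/M)$. ∎

### B.4 Proof of Proposition 3.2

Fix a $k$-set $Q=\{u,v\}\cup T$. We form a benchmark of size $2^{k-2}+2^k\le M$ from two groups of rankings.

- For each $J\subseteq T$, the first group has one ranking. It begins with $J,u,v$ if $|J|$ is even and with $J,v,u$ if $|J|$ is odd.
- The second group has $2^{k-1}$ copies each of $(u,v,\lambda)$ and $(v,u,\bar\lambda)$. Here $\lambda$ orders the remaining arms and $\bar\lambda$ is its reverse.

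Form a second benchmark by swapping $u$ and $v$ in the first group. By (4), the two tables differ only on $Q$. On $Q$, the tallies of $(u,v)$ are $(2^{k-1}+1,2^{k-1})$ in the first table and are interchanged in the second. All other tallies on $Q$ are smaller.

For either kind of score, symmetry shows that the score of $u$ in the first table equals that of $v$ in the second. The latter exceeds the score of $v$ in the first. So $u$ beats $v$ in the first table.

In the first table, $u$ wins more than $\binom{n-2}{k-1}$ sets of size $k$. An arm other than $u,v$ wins only sets that avoid both, and hence at most $\binom{n-3}{k-1}$. The Borda score of $u$ is at least $2^{k-1}\big(\binom{n-1}{k-1}+\binom{n-2}{k-1}\big)$. No arm is first in a set under both $\lambda$ and $\bar\lambda$, so an arm other than $u,v$ scores at most $2^{k-2}\binom{n-1}{k-1}+2^{k-1}\binom{n-3}{k-1}$.

Thus $u$ is the unique GBW and GCopeW of the first table. In the same way, $v$ is the unique one of the second.

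Use sequences from (F2) that are identical for the two tables outside $Q$. If $Q$ is not in the learner's family, the two runs coincide. The two success probabilities therefore sum to at most $1+\mathbb P(Q\text{ is in the family})$, so this probability is at least $1/3$. Summing over $Q$ completes the proof. ∎

## C Proofs of Section 4

Fix the arm $a$. In the three lemmas below, assume that every query returns the true value.

**Lemma C.1.** *Steps 1 and 2 of Algorithm 1 can be carried out from known values, and they compute $y(T)$ correctly.*

*Proof.* We use induction along the run. When $T$ is reached in stage $j$, the algorithm knows $y$ on all subsets of $[j-1]$ of size at most $k-1$. It also knows $y$ on all subsets of $[j]$ that precede $T$.

A linear combination of real vectors vanishes if and only if its coefficient vector lies in the kernel of their Gram matrix. By (1), the values of $y$ on the subsets of $[j']$ of size at most $2d$ therefore determine which sets of size at most $d$ are $j'$-dependent. They also give coefficients as in (2).

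Step 1 uses this with $j'=j-1$ and $2d=2r\le k-1$. Step 2 uses it with $j'=j$ and $2d<|T|$. In both cases the required values are known.

Finally, every set on the right of (3) lies in $[j]$ and precedes $T$, because

$$\omega\big(R'\cup(T\setminus R)\big)\le\omega(R')+\omega(T\setminus R)<\omega(T).$$

So its value is known as well. ∎

Call a subset of $[j-1]$ *$j$-clean* if all its subsets of size at most $r$ are $(j-1)$-free. Subsets of a $j$-clean set are $j$-clean.

**Lemma C.2.** *For every $j$ and every $s\ge r$, there are at most $M^{s/r}$ $j$-clean sets of size at most $s$.*

*Proof.* The vectors $x_R$ of the $(j-1)$-free sets are linearly independent in $\mathbb R^m$. Hence there are at most $M$ such sets.

Encode a $j$-clean set of size at most $s$ by listing its elements in increasing order and appending blanks up to length $s$. Let $\mathcal F$ be the family of these tuples. The projection of a tuple onto $r$ given positions is determined by the set of its non-blank entries, and this set is $(j-1)$-free. Each projection of $\mathcal F$ onto $r$ positions thus has at most $M$ elements.

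Shearer's lemma (Chung et al., 1986) states that if sets of positions $I_1,\dots,I_q$ cover every position at least $r$ times, then $|\mathcal F|^r\le\prod_l|\mathcal F_{I_l}|$, where $\mathcal F_I$ is the projection onto $I$. Taking the $s$ cyclic intervals of length $r$ gives $|\mathcal F|^r\le M^s$. ∎

**Lemma C.3.** *For each $d\ge1$, at most $M$ sets $R$ of size $d$ are $(\max R)$-free.*

*Proof.* Suppose that the vectors of these sets satisfy a nontrivial linear relation. Let $R$ be the last set in the order $\prec$ that occurs in it. Every set of size $d$ that precedes $R$ lies in $[\max R]$. So $R$ is $(\max R)$-dependent, a contradiction. The vectors are therefore linearly independent in $\mathbb R^m$. ∎

**Proof of Theorem 4.1.** Each queried set is pulled $t\ge\gamma^{-1}(1/(3M))$ times. Hence $|m\,s_{a|Q}(t)-N_{a|Q}|\le1/3$, and rounding gives the true tally. By Lemma C.1, it remains to show that at most $K$ distinct sets are queried. The bound $|\mathcal Q_{\le k}|$ is trivial.

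Suppose that $T$ is queried in stage $j$ for the arm $a$. Step 1 did not apply, so $T\setminus\{j\}$ is $j$-clean. It has size at most $k-2$, and $k-2\ge r$. By Lemma C.2, each stage makes at most $M^{(k-2)/r}$ queries. Summing over $a$ and $j$ gives the bound $n^2M^{(k-2)/r}$.

For the remaining bound, fix $a$ and count over all stages together.

*Sets with $|T|\le2$.* Here $T\setminus\{j\}$ is $(j-1)$-free. There are at most $M$ such queries per stage, and at most $nM$ in total.

*Sets with $|T|\ge3$.* Put $d=\lfloor(|T|-1)/2\rfloor$. Since $|T|\le2r+1$, we have $1\le d\le r$ and $|T|-d\le r+1$. Choose $R\subseteq T$ with $j\in R$ and $|R|=d$. Step 2 did not apply, so $R$ is $j$-free, and $j=\max R$.

By Lemma C.3, there are at most $rM$ possible sets $R$ over all $d$ and all stages. Given $R$, the set $T\setminus R$ is $j$-clean and has size at most $r+1$. By Lemma C.2, there are at most $M^{1+1/r}$ possibilities for it. This case therefore contributes at most $rM^{2+1/r}$ queries.

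Summing over $a$ gives $n^2M+r\,nM^{2+1/r}$. At most $K$ sets are thus queried, and the total number of pulls is at most $K\lfloor B/K\rfloor\le B$. ∎

## D Proofs of Section 5

**Proof of Corollary 5.1.** (i) With true tallies, Algorithm 1 queries a list of at most $K$ sets that depends only on the benchmark. By Hoeffding's inequality, a given frequency deviates from its mean by $1/(2M)$ or more after $t$ pulls with probability at most $2e^{-t/(2M^2)}$. For $t=\lfloor B/K\rfloor$ this is at most $\delta/(kK)$. By a union bound, all tallies on the list are rounded correctly with probability at least $1-\delta$. On this event the run equals the run with true tallies.

(ii) Use the tables $N^0$ and $N^Q$ with the parameters of Appendix B.3, now with independent feedback. Apply Markov's inequality twice to a uniformly random critical set. This gives a critical set $Q$ with

$$\mathbb E_0\,n_Q\le\frac{3B}{hb^{k-1}},\qquad\mathbb P_0(\text{output}=u_Q)\le\frac3h\le\frac12.$$

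The two instances differ only in the winner distribution on $Q$. There, two probabilities change by at most $4/M$, and by Lemma B.3(ii) both are at least $1/4$. The Kullback–Leibler divergence per pull is at most the $\chi^2$-divergence, which is at most $2\cdot4\cdot(4/M)^2=128/M^2$.

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that $\mathbb E_0n_Q$ times this divergence is at least $\mathrm{kl}(\mathbb P_0(\mathcal E),\mathbb P_Q(\mathcal E))$ for every event $\mathcal E$ determined by the run. Here $\mathrm{kl}$ is the binary relative entropy. Take $\mathcal E=\{\text{output}\ne u_Q\}$, so that $\mathbb P_0(\mathcal E)\ge1/2$ and $\mathbb P_Q(\mathcal E)\le\delta$. Since $\mathrm{kl}(x,x')\ge x\ln(1/x')-\ln2$, we get

$$\frac{384\,B}{hb^{k-1}M^2}\ \ge\ \frac12\ln\frac1\delta-\ln2\ \ge\ \frac14\ln\frac1\delta.$$

The claim follows from $hb^{k-1}\ge2c_k\underline K$. ∎
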